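# On Computationally Feasible Variable Selection in Semiparametric Mixture Cure Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variable selection in the logistic/Cox mixture cure model usually rests on a penalized likelihood that is not concave. Guarantees for its maximizer therefore need not apply to an estimator that can be computed. We study what can be achieved in polynomial time with $n$ patients, $p$ covariates and at most $s$ relevant covariates in each part of the model. We assume nondegenerate sub-Gaussian covariates, effects of bounded size, a latency effect bounded away from zero, and a probability of complete follow-up bounded away from zero. The baseline hazard is unspecified, and follow-up need not be sufficient.

When censoring is independent of the covariates, convex programs and a search over two scalars attain squared error $O\{s\log(np)/n\}$. They recover both sets of variables when the nonzero coefficients dominate the estimation error. Covariate-dependent censoring adds only the error of an estimate of the censoring law.

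When that law is unknown, the problem can be intractable. We construct models in which the global maximizer of a restricted penalized likelihood finds almost all relevant variables with $n\ge s^{1+\varepsilon}$. Yet, under the partite bipartite planted clique conjecture, every polynomial-time method fails for $n\le s^{2-\varepsilon}$. In a second family the maximizer selects exactly with $n\ge s^{2+\varepsilon}$, while statistical query algorithms with polynomially many queries fail unconditionally for $n\le s^{3-\varepsilon}$.

**Key Words:** Mixture cure model, Variable selection, Convex optimization, Covariate-dependent censoring, Planted clique, Statistical query.

## 1. Introduction

In many cancer studies some patients never relapse. The logistic/Cox mixture cure model describes the chance of cure and the timing of relapse by separate regressions (Kuk and Chen, 1992). It is usually fitted by an EM algorithm (Peng and Dear, 2000; Sy and Taylor, 2000). When many covariates are recorded, one wants to know which affect cure and which affect timing.

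Penalized methods for this purpose were developed by Liu *and others* (2012) and Masud *and others* (2018). Fu *and others* (2022) and Tawiah *and others* (2025) treated high-dimensional parametric models and frailty models, respectively. Our starting point is Zhu and Shao (n.d.), who study consistency and oracle properties in fixed dimension. They pass from a local to a global maximizer by asserting that the observed log likelihood is concave. Section 4 shows that this fails even in expectation.

General theory for nonconvex penalized estimation covers global optimizers (Städler *and others*, 2010; Beyhum and Portier, 2022), but does not show how to find them. Burke and Patilea (2021) and Musta *and others* (2022) estimate the incidence without the joint likelihood, but require sufficient follow-up. We know of no earlier method for the semiparametric model that provably runs in polynomial time and attains the usual sparse rate.

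This paper gives such a method when the censoring law can be estimated (Theorem 1). Among patients who fail during the study, the probability of failing early does not involve the cure model. It is a monotone function of the Cox predictor and depends on the baseline through one number. Given that number, both coefficient vectors can be estimated by convex programs. Three time points then suffice to determine the number stably.

We also show that the condition on censoring cannot simply be removed. With bounded linear predictors, the global maximizer of a restricted penalized likelihood is consistent without any estimate of the censoring law (Theorem 2). Under a planted clique conjecture, however, no polynomial-time method can match it or even approximate its likelihood value (Theorem 3). For statistical query algorithms an unconditional obstruction persists when $n\gg p$ (Theorem 4).

Section 2 describes the method, and Section 3 gives the two upper bounds. Section 4 establishes the computational limits. Section 5 is a discussion. The lemmas are proved in the Supplementary Material.

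## 2. Consistent Variable Selection via Convex Programs

Let the study end at time 1. Let $T^*\in(0,\infty]$ be the failure time and $C\in[0,1]$ the censoring time. They are conditionally independent given $X=(1,X_1,\dots,X_p)^{\mathrm T}$. We observe $n$ independent copies of $(O,X)$, where $O=(T,\Delta)$, $T=\min(T^*,C)$ and $\Delta=\mathbb I(T^*\le C)$. Write $G(t|x)=P(C\ge t|X=x)$ and

$$\pi(y)=\frac{e^y}{1+e^y},\qquad \Phi(y,u,\ell)=\pi(y)\{1-\exp(-\ell e^u)\}.$$

The model is

$$F_0(t|x)=P(T^*\le t|X=x)=\Phi\{\gamma_0^{\mathrm T}x,\beta_0^{\mathrm T}x,\Lambda_0(t)\},\qquad 0\le t\le1. \tag{1}$$

The unknown function $\Lambda_0$ is continuous and nondecreasing, with $\Lambda_0(0)=0$. Since $\beta_0$ has an intercept, we normalize $\Lambda_0(1)=1$. Nothing is assumed about failures after time 1. Let $S_\gamma$ and $S_\beta$ index the nonzero slopes. A superscript $\circ$ removes the intercept coordinate of a vector.

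For $0<\ell<1$ define

$$m_\ell(u)=\frac{1-\exp(-\ell e^u)}{1-\exp(-e^u)}.$$

The method rests on the identity

$$F_0(t|x)=F_0(1|x)\,m_{\Lambda_0(t)}(\beta_0^{\mathrm T}x). \tag{2}$$

The function $g(z)=z/(e^z-1)$ decreases strictly from 1 to 0, and $(\log m_\ell)'(u)=g(\ell e^u)-g(e^u)$. Hence $0<m_\ell<1$ and $m_\ell'>0$. Also $|\partial m_\ell/\partial\ell|\le1/\ell$.

Split the sample into four nearly equal parts, with empirical averages $\mathbb P_0,\dots,\mathbb P_3$. The constant $K$ and the penalty level $\lambda$ are specified in Section 3.

*Step 0.* From part 0, compute the terciles $t_1,t_2$ of the observed failure times, and set $t_3=1$. Also compute an estimate $\hat G$ of $G$, truncated to $[1/K,1]$. For the remaining patients form the inverse censoring weighted responses (Robins and Rotnitzky, 1992)

$$R_k=\Delta\,\mathbb I(T\le t_k)/\hat G(T|X),\qquad k=1,2,3.$$

*Step 1.* For each $\ell\in\{1/n,\dots,(n-1)/n\}$, let $\hat\beta_\ell$ minimize

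$$\mathbb P_1\Big[R_3\int_0^{\beta^{\mathrm T}X}m_\ell(u)\,du-R_1\beta^{\mathrm T}X\Big]+\lambda\|\beta\|_1 .$$

*Step 2.* For each such $\ell$, let $\hat\gamma_\ell$ minimize

$$\mathbb P_2\Big[\{1-\exp(-e^{\hat\beta_\ell^{\mathrm T}X})\}\log(1+e^{\gamma^{\mathrm T}X})-R_3\gamma^{\mathrm T}X\Big]+\lambda\|\gamma\|_1 .$$

*Step 3.* With $\ell_3=1$, choose grid points $\ell_1<\ell_2$ to minimize

$$\mathbb P_3\sum_{k=1}^3\{R_k-\Phi(\hat\gamma_{\ell_1}^{\mathrm T}X,\hat\beta_{\ell_1}^{\mathrm T}X,\ell_k)\}^2 .$$

Return $\hat\psi=(\hat\gamma_{\ell_1},\hat\beta_{\ell_1})$. Given a lower bound $b$ on the absolute nonzero slopes, let $\hat S_\gamma$ and $\hat S_\beta$ index the estimated slopes of absolute value at least $b/2$.

Steps 1 and 2 use the matching loss of a monotone link (Auer *and others*, 1996), so both criteria are convex. It suffices to minimize each to accuracy $1/n$ over the $\ell_1$ ball of radius $n$. Projected subgradient descent does this from any starting point in time polynomial in $n$, $p$ and $\max_{i,j}|X_{ij}|$.

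## 3. Asymptotic Properties

Let $\Sigma=E(XX^{\mathrm T})$ and $\|a\|_\Sigma^2=a^{\mathrm T}\Sigma a$. For $\psi=(\gamma,\beta)$ put

$$d(\psi)^2=\|\gamma-\gamma_0\|_\Sigma^2+\|\beta-\beta_0\|_\Sigma^2 .$$

The model may change with $n$. We use the following conditions, with a fixed constant $K\ge2$.

$(C_1)$: $\Sigma\succeq K^{-1}I$, $\max_j\Sigma_{jj}\le K$, and $E\exp\{(a^{\mathrm T}X)^2/K\}\le2$ whenever $\|a\|_\Sigma=1$.

$(C_2)$: $|S_\gamma|,|S_\beta|\le s$, $\|\gamma_0\|_\Sigma,\|\beta_0\|_\Sigma\le K$, and $\operatorname{var}(\beta_0^{\mathrm T}X)\ge1/K$.

$(C_3)$: $G(1|X)\ge1/K$ almost surely.

Discrete covariates are allowed, and the two supports may overlap. Some condition like the variance bound is needed, since the cure rate is not identified if all slopes vanish. See Li *and others* (2001) and Hanin and Huang (2014) on identifiability.

Take $\lambda=\lambda_0\{\log(np)/n\}^{1/2}$, where $\lambda_0$ is a sufficiently large constant depending on $K$. The positive constants $c,M$, and those hidden in $\lesssim$, depend only on $K$, $\lambda_0$ and other stated constants. "With high probability" means with probability tending to one.

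We record two consequences of the conditions. By the Paley–Zygmund and Chebyshev inequalities, there are constants $c_0,H$ such that $\mathcal E=\{x:|\gamma_0^{\mathrm T}x|\le H,\ |\beta_0^{\mathrm T}x|\le H\}$ satisfies

$$P(X\in\mathcal E,\ |a^{\mathrm T}X|\ge\|a\|_\Sigma/2)\ge c_0\quad\text{for every }a. \tag{3}$$

Next, $\nu(t)=P(T\le t,\Delta=1)$ satisfies $d\nu=D\,d\Lambda_0$, where

$$D(t)=E\big[G(t|X)\pi(\gamma_0^{\mathrm T}X)\exp\{\beta_0^{\mathrm T}X-\Lambda_0(t)e^{\beta_0^{\mathrm T}X}\}\big]. \tag{4}$$

The function $D$ is nonincreasing, and $c\le D\le M$.

The first lemma shows that three time points determine the coefficients stably.

**Lemma 1.** Assume $(C_1)$ and $(C_2)$. Let $0<\ell_1^0<\ell_2^0<\ell_3^0=1$, with all three gaps at least a constant $c_1>0$. For every $\psi$ and all $0\le\ell_1\le\ell_2\le\ell_3=1$,

$$\min\{d(\psi)^2,1\}\lesssim\sum_{k=1}^3E\{\Phi(\gamma^{\mathrm T}X,\beta^{\mathrm T}X,\ell_k)-\Phi(\gamma_0^{\mathrm T}X,\beta_0^{\mathrm T}X,\ell_k^0)\}^2 .$$

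The second lemma adapts the usual lasso argument (Negahban *and others*, 2012) to a slightly biased estimating equation.

**Lemma 2.** Assume $(C_1)$ and $(C_2)$, and let $a_0$ be $\beta_0$ or $\gamma_0$. Let $W,R\in[0,K]$ be random variables. Let $m:\mathbb R\to[0,1]$ be nondecreasing and smooth, with $m'\ge c_1$ on $[-H-1,H+1]$ for a constant $c_1\in(0,1)$. Suppose that

(i) $E[W\,\mathbb I_{\mathcal E}(X)\min\{(u^{\mathrm T}X)^2,1\}]\ge c_1$ whenever $\|u\|_\Sigma=1$;

(ii) $E\{R-Wm(a_0^{\mathrm T}X)\,|\,X\}$ has $L^2$ norm at most $\xi$.

Suppose also that $\omega=\xi+2\lambda\{K(s+1)\}^{1/2}\to0$. Let $\mathbb P$ average over at least $n/5$ independent copies, and put

$$Q(a)=\mathbb P\Big[W\int_0^{a^{\mathrm T}X}m(u)\,du-Ra^{\mathrm T}X\Big]+\lambda\|a\|_1 .$$

Then, with high probability, every $a$ with $Q(a)\le Q(a_0)+1/n$ satisfies $\|a-a_0\|_\Sigma\lesssim\omega$.

Measure the error of $\hat G$ by $\zeta^2=\int\sup_{t\le1}|\hat G(t|x)-G(t|x)|^2\,dP_X(x)$.

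**Theorem 1.** Assume $(C_1)$–$(C_3)$. Suppose that $\zeta\le\zeta_n$ with high probability, and that

$$r_n^2=s\log(np)/n+\zeta_n^2\to0 .$$

Then the following hold with high probability.

a. Given $\hat G$, the method of Section 2 runs in time polynomial in $n$ and $p$, and $d(\hat\psi)\lesssim r_n$.

b. $|\hat S_\gamma\triangle S_\gamma|+|\hat S_\beta\triangle S_\beta|\lesssim r_n^2/b^2$. In particular, both supports are recovered exactly if $r_n=o(b)$.

If $C$ is independent of $(T^*,X)$ and $\hat G$ is the Kaplan–Meier estimator, the term $\zeta_n^2$ can be omitted.

*Proof of Theorem 1.* By $(C_1)$, $\max_{i,j}|X_{ij}|\lesssim\{\log(np)\}^{1/2}$ with high probability. This gives the running time.

Put $\ell_k^0=\Lambda_0(t_k)$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\nu(t_k)=k\nu(1)/3+o_p(1)$. By (4), the gaps in $0<\ell_1^0<\ell_2^0<1$ exceed a constant with high probability. Condition on part 0, and suppose that this holds and that $\zeta\le\zeta_n$. Since $E(R_k|X)=\int_0^{t_k}(G/\hat G)(t|X)\,dF_0(t|X)$,

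$$\|E(R_k|X)-F_0(t_k|X)\|_{L^2}\le K\zeta_n. \tag{5}$$

Let $\ell_k^*$ be the grid point nearest to $\ell_k^0$ for $k=1,2$. Write $\beta^*=\hat\beta_{\ell_1^*}$ and $\gamma^*=\hat\gamma_{\ell_1^*}$. Both true vectors have $\ell_1$ norm $O(\sqrt s)$, so they are feasible in the convex programs.

Apply Lemma 2 with $W=R_3$, $R=R_1$ and $m=m_{\ell_1^*}$. The bound on $m'$ follows by compactness. On $\mathcal E$ we have $E(W|X)\ge F_0(1|X)/K\ge c$, so (3) gives (i). Equations (2) and (5) give (ii) with $\xi\lesssim\zeta_n+1/n$. Hence $\|\beta^*-\beta_0\|_\Sigma\lesssim r_n$ with high probability.

Condition also on part 1. Apply Lemma 2 with $W=1-\exp(-e^{\beta^{*\mathrm T}X})$, $R=R_3$ and $m=\pi$. Replacing $\beta^*$ by $\beta_0$ changes $W$ by at most $|(\beta^*-\beta_0)^{\mathrm T}X|$. Thus (i) follows from (3) and $r_n\to0$, and (ii) holds with $\xi\lesssim r_n$. Hence $\|\gamma^*-\gamma_0\|_\Sigma\lesssim r_n$ with high probability.

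Finally condition on parts 0–2. Step 3 compares at most $n^2$ bounded functions $f=(f_1,f_2,f_3)$. Put $e(f)=\sum_kE\{f_k(X)-E(R_k|X)\}^2$. The excess squared loss of $f$ over the conditional mean is bounded, has mean $e(f)$, and has variance at most $Me(f)$. Bernstein's inequality and a union bound show that, with high probability, the selected function satisfies

$$e(\hat f)\le3\min_fe(f)+M\log(n)/n .$$

The function $\Phi$ is Lipschitz in all three arguments when $\ell$ is bounded away from zero. The candidate $(\ell_1^*,\ell_2^*)$ therefore has $e(f)\lesssim r_n^2$. Equation (5) and Lemma 1 now give part a.

Each selection error contributes at least $b^2/4$ to $\|\hat\psi-\psi_0\|_2^2\le Kd(\hat\psi)^2$. This gives part b.

Under independent censoring, $P(T^*>1)\ge c$ implies that the Kaplan–Meier estimator of $G$ has supremum error $O_p(n^{-1/2})$, uniformly over the model (Bitouzé *and others*, 1999). We may then take $\zeta_n^2=\log(n)/n$. ∎

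For $p\ge4s$, the rate under independent censoring is optimal up to the factor $\log(np)/\log(p/s)$. Indeed, take standard normal covariates and fix $\beta_0$. Even if cure status is revealed, the Kullback–Leibler divergence between the laws at $\gamma$ and $\gamma'$ is at most $\|\gamma-\gamma'\|_2^2/8$. Fano's inequality over a sparse packing, as in Raskutti *and others* (2011), gives a lower bound of order $s\log(p/s)/n$.

We next show that an estimate of $G$ is not needed when computation is unrestricted. Assume in addition:

$(C_4)$: $|\gamma_0^{\mathrm T}X|\le K$ and $|\beta_0^{\mathrm T}X|\le K$ almost surely.

With $y_i=\gamma^{\mathrm T}X_i$ and $u_i=\beta^{\mathrm T}X_i$, the penalized observed log likelihood per patient is

$$\begin{aligned}L_n(\psi,\Lambda)={}&\frac1n\sum_{i:\Delta_i=1}\big[\log\pi(y_i)+\log\Lambda\{T_i\}+u_i-\Lambda(T_i)e^{u_i}\big]\\&+\frac1n\sum_{i:\Delta_i=0}\log[1-\Phi\{y_i,u_i,\Lambda(T_i)\}]-\lambda\|\psi\|_1 .\end{aligned}$$

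We restrict it to the set $\Theta_n$ on which $\max_i(|y_i|,|u_i|)\le K$ and $\Lambda$ is a step function of total mass one with jumps at the observed failures. The jumps must be nondecreasing in time, as those of a Breslow estimator are. The ratio of the largest to the smallest must be at most $K'=K\exp(e^K)$.

**Theorem 2.** Assume $(C_1)$–$(C_4)$. With high probability, for every $\xi\ge0$, every $(\psi,\Lambda)\in\Theta_n$ with $L_n(\psi,\Lambda)\ge\sup_{\Theta_n}L_n-\xi$ satisfies

$$\min\{d(\psi)^2,1\}\lesssim s\lambda^2+\lambda+\xi .$$

This theorem is the benchmark for Section 4. Its proof follows the pattern of Städler *and others* (2010) and Beyhum and Portier (2022), with Lemma 1 supplying the curvature.

*Proof of Theorem 2.* Let $\nu_n$ be the empirical version of $\nu$. For nondecreasing $a:[0,1]\to[1,K']$ define

$$d\Lambda_n^a=\frac{a\,d\nu_n}{\int a\,d\nu_n},\qquad d\Lambda^a=\frac{a\,d\nu}{\int a\,d\nu}.$$

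The baselines in $\Theta_n$ are exactly the $\Lambda_n^a$. By (4), the function $a_0=D(0)/D$ is admissible, and $\Lambda^{a_0}=\Lambda_0$.

Let $l_{\psi,a}$ be one patient's log likelihood with baseline $\Lambda^a$, with the jump replaced by $a(T)/\int a\,d\nu$, and with both predictors clipped to $[-K-1,K+1]$. Integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality give, uniformly on $\Theta_n$,

$$L_n(\psi,\Lambda_n^a)=\mathbb P_nl_{\psi,a}-\nu_n(1)\log n-\lambda\|\psi\|_1+O_p(n^{-1/2}), \tag{6}$$

where $\mathbb P_n$ averages over the whole sample.

For each value of $\Delta$, $l_{\psi,a}$ is a bounded Lipschitz function of $\gamma^{\mathrm T}X$, $\beta^{\mathrm T}X$, $a(T)/\int a\,d\nu$ and $\Lambda^a(T)$. The last two range over uniformly bounded monotone functions of $T$, whose Rademacher complexity is $O(n^{-1/2})$. For an integer $j\ge1$, let

$$V_j=\sup_{\|\psi-\psi_0\|_1\le j,\ a}|(\mathbb P_n-P)(l_{\psi,a}-l_{\psi_0,a_0})| .$$

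Symmetrization and the vector contraction inequality (Maurer, 2016) give $EV_j\le Mj\{\log(np)/n\}^{1/2}$, with $M$ depending only on $K$. For large $\lambda_0$, the bounded differences inequality gives $P(V_j>\lambda j/4)\le(np)^{-j^2}$. Summing over $j$, with high probability the deviation is at most $\lambda(1+\|\psi-\psi_0\|_1)/4$ at every $(\psi,a)$.

Put $\mathrm{KL}=P(l_{\psi_0,a_0}-l_{\psi,a})$. Comparing with $(\psi_0,\Lambda_n^{a_0})$ in (6) yields

$$\mathrm{KL}\le\xi+\lambda+\lambda\big(\|\psi-\psi_0\|_1/4+\|\psi_0\|_1-\|\psi\|_1\big).$$

Coordinate $j$ contributes at most $\tfrac54\min(|\psi_j-\psi_{0j}|,|\psi_{0j}|)$ to the last bracket. Therefore

$$\mathrm{KL}\lesssim\xi+\lambda+\lambda\sqrt s\,\min\{d(\psi),1\}. \tag{7}$$

Let $F$ be the failure distribution with the clipped predictors and baseline $\Lambda^a$. Then $\mathrm{KL}$ is the divergence between the observed-data laws of $F_0$ and $F$, under the same covariate and censoring laws. In each model the failure distribution at $t$ is the conditional mean of $\Delta\mathbb I(T\le t)/G(T|X)\in[0,K]$. Pinsker's inequality, applied conditionally on $X$, gives

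$$E\{F(t|X)-F_0(t|X)\}^2\le K^2\,\mathrm{KL}/2 .$$

Use this at $t=1$ and at times where $\Lambda_0$ equals $1/3$ and $2/3$. The proof of Lemma 1 applies to the clipped predictors, because under $(C_4)$ clipping leaves their absolute errors, truncated at one, unchanged. Thus $\min\{d(\psi)^2,1\}\lesssim\mathrm{KL}$, and (7) completes the proof. ∎

## 4. Computational Limits under Covariate-Dependent Censoring

Let $\Lambda_0(t)=t$. Suppose the incidence and latency predictors are affine functions $y(z)$ and $u(z)$ of an index $z\in\mathbb R^r$, where $r=1$ or $2$. The hazard in (1) is

$$h_t(z)=e^{u(z)}\pi\{y(z)-te^{u(z)}\}.$$

Unlike a Cox hazard, it need not be monotone along a line. This allows censoring to erase the low-order association between index and outcome. Let $\Omega=\{z\in\mathbb R^r:\|z\|_2<r\}$ and $w(z)=\exp\{-1/(r^2-\|z\|_2^2)\}\mathbb I_\Omega(z)$.

**Lemma 3.** Let $\mathcal H$ be a finite-dimensional space of polynomials. Suppose that, for every $t\in[0,1]$,

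$$P,Q\in\mathcal H\ \text{ and }\ P+h_tQ\ge0\text{ on }\Omega\quad\Longrightarrow\quad P=Q=0. \tag{8}$$

Then there are a law of $Z$ on $\Omega$ and a conditionally independent censoring time with $\inf_z\Pr(C=1|Z=z)>0$ such that

$$E\{P(Z)|O\}=0\quad\text{for every }P\in\mathcal H .$$

The density of $Z$ given $O=o$ is $q_o=g_ow$. Uniformly in $o$, the function $g_o$ is bounded away from zero on $\Omega$, and it and each of its derivatives are bounded.

**Lemma 4.** Fix $A\ge2$. Condition (8) holds in the following two cases.

I. $r=1$, $y=A(2z+1)$, $u=\log A-z$, and $\mathcal H=\operatorname{span}\{z\}$.

II. $r=2$, $y=Bz_2$ and $u=\log A+z_1$, where $B\ge1$ is large enough in terms of $A$. The space $\mathcal H$ consists of the polynomials of degree at most two with mean zero under $\mu_0$, the uniform law on $([0,1]\times\{0\})\cup(\{0\}\times[0,1])$.

We now hide these indices among many covariates. Fix $\varepsilon\in(0,1/2)$ and let $s\to\infty$. Let $S$ be a uniformly random $s$-subset of $\{1,\dots,p\}$, common to all patients. Let $N\sim N(0,I_p)$ be independent of $(Z,T^*,C)$.

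*Family I.* Take case I, with $p=s^3$, $\delta=\varepsilon/8$, $\sigma=s^{-\delta}$ and $v=\mathbf 1_S/\sqrt s$. Put

$$X^\circ=\sigma^{-1}Zv+(I-vv^{\mathrm T})N .$$

Then $Z=\sigma v^{\mathrm T}X^\circ$. Model (1) holds with $\gamma_0^\circ=2A\sigma v$, $\beta_0^\circ=-\sigma v$ and $b=\sigma/\sqrt s$.

*Family II.* Take case II, with $s$ even and $p=s^2$. The law $\mu_0$ has mean $\bar z=(1/4,1/4)^{\mathrm T}$ and covariance $\Gamma^2$, where

$$\Gamma=96^{-1/2}\begin{pmatrix}3&-1\\-1&3\end{pmatrix}.$$

Split $S$ at random into halves $S_1,S_2$, let $U=(2/s)^{1/2}(\mathbf 1_{S_1},\mathbf 1_{S_2})$, and put

$$X^\circ=U\Gamma^{-1}(Z-\bar z)+(I-UU^{\mathrm T})N .$$

Then $Z=\bar z+\Gamma U^{\mathrm T}X^\circ$. Model (1) holds with $\gamma_0^\circ=BU\Gamma e_2$, $\beta_0^\circ=U\Gamma e_1$ and $b=(48s)^{-1/2}$.

In both families $S_\gamma=S_\beta=S$. In Family I, $\Sigma\succeq I$ and $\Sigma_{jj}\le2$ for large $s$. In Family II, $\Sigma=I$. Every linear form in $X$ is the sum of a constant, a centered linear form in the bounded nondegenerate vector $Z$, and an independent normal variable. Hence $(C_1)$–$(C_4)$ hold for large $s$, with $K$ depending only on $A$.

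At every covariate value, an uncured patient has $T^*>1$ with probability at most $\exp(-Ae^{-2})$. The study window can therefore cover as large a fraction of the uncured failure times as we wish.

These examples also show that the expected log likelihood is not concave. Among models with zero slopes, it is maximized by matching the failure hazard observed in the whole population. This is possible with a large incidence intercept and a suitable baseline. At that point each slope score has the form $X_jg(O)$, which has mean zero because $E(X^\circ|O)=0$. The point is stationary but is not a maximum.

Like Zhu and Shao (n.d.), we assess selection by the F measure,

$$\mathsf F(\hat S)=2|\hat S\cap S|/(|\hat S|+s).$$

Our first lower bound uses the partite bipartite planted clique conjecture ($k$-BPC) of Brennan and Bresler (2020, Conjecture 2.3), in the following form.

**Hypothesis (PC).** A matrix has $p$ columns and $k$ blocks of $L$ rows. Under the null, its entries are independent uniform signs. Under the alternative, one uniformly chosen row from each block and a uniformly chosen set of $s$ columns are selected, and their common entries are reset to $+1$. If $k=o(L)$, $s^2=o(p)$, and $kL$ and $p$ are polynomially related, then the rejection probabilities of any randomized polynomial-time test under the two laws differ by $o(1)$.

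As is customary for such reductions, we allow real arithmetic, uniform and normal random numbers, and evaluation of fixed smooth functions, here those constructed in Lemma 3. Probabilities below include the choice of $S$.

**Theorem 3.** In Family I, let $s^{1+\varepsilon}\le n\le s^{2-\varepsilon}$.

a. Thresholding the maximizer of $L_n$ over $\Theta_n$ at $b/2$ gives $\mathsf F\to1$ in probability for both supports. The method of Section 2 does the same if the censoring is replaced by any covariate-independent censoring satisfying $(C_3)$.

b. Under (PC), every polynomial-time selection method has $\mathsf F<s^{-1/4}$ with high probability. There is a constant $c>0$ such that every polynomial-time estimator has $\|\hat\gamma-\gamma_0\|_\Sigma\ge c$ and $\|\hat\beta-\beta_0\|_\Sigma\ge c$ with high probability.

c. Under (PC), there is a constant $c'>0$ such that any point of $\Theta_n$ computed in polynomial time has $L_n<\sup_{\Theta_n}L_n-c'$ with high probability.

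Parts b and c cover EM with polynomially many iterations and restarts, from any starting values computable in polynomial time. The proof needs one more lemma. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density.

**Lemma 5.** In Family I, for large $s$, there are explicit probability densities $\tilde q_o\le M$ on $[-1,1]$ such that, uniformly in $o$,

$$\|\tilde q_o*\phi_\sigma-q_o\|_{L^1}\le s^{-4},\qquad\Big|\int z\tilde q_o(z)\,dz\Big|\le s^{-4}.$$

*Proof of Theorem 3.* Theorems 1 and 2 give $d^2=o_p(\sigma^2)=o_p(sb^2)$ for the respective estimators. Thresholding therefore makes $o_p(s)$ errors, which proves part a.

For part b, we show that any unit vector $\hat v$ computed in polynomial time satisfies

$$P(|\hat v^{\mathrm T}v|\ge s^{-1/4})\to0. \tag{9}$$

Take an instance of (PC) with $L=\lfloor s^{1-3\delta}\rfloor$ and $k=\lfloor s^{1-4\delta}\rfloor$. Then $(k-1)L\ge n$ for large $s$. We turn each of the first $k-1$ blocks into $L$ patients. The construction uses the Gaussianization of Ma and Wu (2015) and a version of the dense Bernoulli rotations of Brennan and Bresler (2020).

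Let $\mu=1/\log s$, and let $\phi$ be the standard normal density. Let $f_+$ be the $N(\mu,1)$ density conditioned on $\{x:\phi(x-\mu)\le3\phi(x)/2\}$. The excluded probability is at most $\exp(-c\log^2s)$, so $f_-=2\phi-f_+$ is a density for large $s$. Replace each entry $\pm1$ by an independent draw from $f_\pm$, using rejection sampling from $\phi$.

A uniform sign becomes exactly standard normal. Under the alternative, up to total variation $ks\exp(-c\log^2s)$, the blocks are therefore conditionally independent given $S$ and have the form

$$\mathbf Y=\mu\sqrt s\,e_Jv^{\mathrm T}+\mathbf N_1 .$$

Here $J$ is the planted row of the block, and $\mathbf N_1$ has independent standard normal entries.

For each block, draw $O_1,\dots,O_L$ independently from the outcome law of Family I, which does not depend on $S$. Given these, draw an $L\times L$ matrix $\mathbf Z$ with independent entries $Z_{ij}\sim\tilde q_{O_i}$. The entries are bounded by one, and their means are at most $s^{-4}$ in absolute value. Hence $\|\mathbf Z\|_{\mathrm{op}}\le M\sqrt L$ with probability at least $1-2e^{-L}$ (Vershynin, 2018, Theorem 4.4.5).

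On that event $\mathbf W=\mathbf Z/(\sigma\mu\sqrt s)$ has norm $O(s^{-\delta/2}\log s)<1$. With a fresh standard normal matrix $\mathbf N_2$, form

$$\mathbf W\mathbf Y+(I-\mathbf W\mathbf W^{\mathrm T})^{1/2}\mathbf N_2 ,$$

and attach outcome $O_i$ to row $i$. Off that event, output anything.

Given $S$, $J$, the outcomes and $\mathbf Z$, this matrix equals $\sigma^{-1}\mathbf Ze_Jv^{\mathrm T}$ plus a standard normal matrix. Up to a further total variation error $2ke^{-L}$, the patients are thus independent given $S$, with

$$X^\circ=\sigma^{-1}\tilde Zv+N,\qquad\tilde Z\,|\,O\sim\tilde q_O .$$

The component of $X^\circ$ orthogonal to $v$ is independent normal noise, as in Family I. Given $O$, the remaining coordinate $\sigma v^{\mathrm T}X^\circ$ has density $\tilde q_O*\phi_\sigma$. By Lemma 5 and $ns^{-4}\to0$, the first $n$ patients are within $o(1)$ in total variation of a sample from Family I, uniformly in $S$.

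Compute $\hat v$ from these patients. Let $B_1,\dots,B_L$ be the rows of the unused block. Reject the null if $\max_j|\hat v^{\mathrm T}B_j|\ge s^{1/4}/2$.

Under the null, these rows are independent of $\hat v$. Hoeffding's inequality bounds the rejection probability by $2L\exp(-s^{1/2}/8)$. Under the alternative, given $S$ and $\hat v$, the inner product with the planted row has mean $\sqrt s\,\hat v^{\mathrm T}v$ and variance at most one. The test therefore rejects with conditional probability tending to one on the event in (9). Hypothesis (PC) gives (9).

For a nonempty selected set take $\hat v=\mathbf 1_{\hat S}/|\hat S|^{1/2}$. Then $\hat v^{\mathrm T}v\ge\mathsf F(\hat S)$, which proves the claim on selection.

For estimation, let $\varsigma^2=\operatorname{var}(Z)\in(0,1)$, and let $a_0$ be $\gamma_0$ or $\beta_0$. Then

$$\|a-a_0\|_\Sigma^2\ge(\varsigma/\sigma)^2\{v^{\mathrm T}(a^\circ-a_0^\circ)\}^2+\|(I-vv^{\mathrm T})a^\circ\|_2^2 .$$

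If $\|a-a_0\|_\Sigma\le\varsigma/2$, then $|v^{\mathrm T}a^\circ|\ge\sigma/2$ and the orthogonal component has norm at most $1/2$. It follows that $|v^{\mathrm T}a^\circ|/\|a^\circ\|_2\ge\sigma/2\ge s^{-1/4}$ for large $s$. So (9) proves part b with $c=\varsigma/2$.

Part c follows from part b and Theorem 2, with $\xi=c'$ sufficiently small. ∎

Our second lower bound needs no conjecture. A statistical query algorithm (Kearns, 1998) adaptively chooses functions $f(O,X)\in[-1,1]$. For each it receives a value within $n^{-1/2}$ of $Ef$, which models an average over $n$ patients. It has no other access to the data, and its computation is otherwise unrestricted.

**Theorem 4.** In Family II, let $s^{2+\varepsilon}\le n\le s^{3-\varepsilon}$, so that $n/p\to\infty$.

a. Thresholding the maximizer of $L_n$ over $\Theta_n$ at $b/2$ recovers both supports exactly with high probability. The method of Section 2 does the same if the censoring is replaced by any covariate-independent censoring satisfying $(C_3)$.

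b. For every statistical query algorithm making at most $\exp(s^{\varepsilon/4})$ queries, there are valid answers under which $\mathsf F(\hat S)\to0$ in probability.

Given Lemmas 3 and 4, part b follows the moment-matching method of Feldman *and others* (2017) and Diakonikolas *and others* (2017). Related bounds are known for Gaussian single-index models (Damian *and others*, 2024; Chen *and others*, 2026) and for data missing not at random (Verchand *and others*, 2026). Here the model is the standard cure model and the censoring is conditionally independent.

*Proof of Theorem 4.* Theorems 1 and 2 give $d^2=o_p(1/s)=o_p(b^2)$, which proves part a.

Let $P_U$ be the law of one patient. Let $P_\varnothing$ have the same outcome law, with $X^\circ\sim N(0,I_p)$ independent of $O$. Then $dP_U/dP_\varnothing=1+\rho_O(U^{\mathrm T}X^\circ)$, where the functions $\rho_o$ are uniformly bounded.

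Under $P_U$, the vector $U^{\mathrm T}X^\circ$ has conditional mean zero and covariance $I_2$ given $O$. Hence the Hermite expansion of $\rho_o$ has no terms of degree below three. Rotate the coordinates so that $U^{\mathrm T}U'$ is diagonal. Mehler's formula then gives

$$\big|E_\varnothing\{\rho_O(U^{\mathrm T}X^\circ)\rho_O(U'^{\mathrm T}X^\circ)\}\big|\le M\|U^{\mathrm T}U'\|_{\mathrm{op}}^3\le M\min\{1,(2|S\cap S'|/s)^3\}.$$

Put $j=\lceil s^{\varepsilon/4}\rceil$. For independent supports, $P(|S\cap S'|\ge j)\le\binom sj(s/p)^j\le1/j!$.

Fix a query $f$, and let $q$ be the probability over $U$ that $E_Uf-E_\varnothing f>n^{-1/2}$. Integrating over these $U$ and applying the Cauchy–Schwarz inequality gives

$$q^2/n\le Mq^2(2j/s)^3+M/j! .$$

Since $n(j/s)^3\to0$, we obtain $q^2\le2Mn/j!$ for large $s$. The same bound holds for $-f$.

Run the algorithm with the answers $E_\varnothing f$. Its queries and output are then independent of $U$. The probability that some answer is invalid for $P_U$ is at most $2e^j(2Mn/j!)^{1/2}\to0$. An oracle that returns $E_\varnothing f$ whenever this is valid therefore reproduces the run with high probability. Finally, a set $\hat S$ independent of $S$ has $E\,\mathsf F(\hat S)\le2s/p\to0$. ∎

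## 5. Discussion

In logistic and Cox regression, the lasso criterion is concave whatever the censoring law. The mixture cure model behaves differently. Its likelihood also ignores the censoring law, but that law can decide whether accurate selection is computationally feasible. When the law can be estimated, Theorem 1 gives a method that needs no starting value and no plateau in the survival curve. Theorems 3 and 4 show that, under (PC) or for statistical query algorithms, conditional independence alone cannot support such a guarantee.

The lower bounds concern constructed families, in which dropout may be heavy and depends on the same indices as failure. They do not say that EM fails on typical data, and we do not claim that the exponents 2 and 3 are sharp. The upper bounds treat $K$ as fixed, and their constants may be large when follow-up is short or the latency effect is weak. Data-driven tuning, limiting distributions and numerical performance are not studied here.

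## 6. Supplementary Material

**Proof of Lemma 1.** Consider two patients, and put

$$\theta=(y_1,u_1,y_2,u_2,\ell_1,\ell_2),\qquad\Psi(\theta)=\{\Phi(y_j,u_j,\ell_k)\}_{j\le2,\,k\le3}.$$

Let $\mathcal K$ be the compact set on which $|y_j|,|u_j|\le H$, $|u_1-u_2|\ge1/(2\sqrt K)$, and the three gaps are at least $c_1$. We claim that, for $\theta^0\in\mathcal K$ and every admissible $\theta$,

$$\|\Psi(\theta)-\Psi(\theta^0)\|_2\ge c\min(\|\theta-\theta^0\|_2,1). \tag{10}$$

Write $\pi_j=\pi(y_j)$, $\rho=e^{u_2-u_1}$ and $f_k=\Phi(y_1,u_1,\ell_k)$. Then $\Phi(y_2,u_2,\ell_k)=g(f_k)$, where

$$g(f)=\pi_2\{1-(1-f/\pi_1)^\rho\},\qquad(\log g')'(f)=\frac{1-\rho}{\pi_1-f}.$$

First suppose that $\Psi(\theta^{(m)})\to\Psi(\theta^0)$. We show that $\theta^{(m)}\to\theta^0$. Take any subsequence along which $\pi_1,\pi_2$ converge. Their limits are at least $f_3^0$ and $g^0(f_3^0)$, respectively. Thus

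$$\rho=\frac{\log\{1-g(f_1)/\pi_2\}}{\log(1-f_1/\pi_1)}$$

has a limit in $(0,\infty)$.

The limiting curve $g$ agrees with $g^0$ at the four points $0<f_1^0<f_2^0<f_3^0$. Both curves are continuous on $[0,f_3^0]$, and smooth with positive derivative in its interior. By Rolle's theorem, their derivatives agree at three interior points. The logarithmic derivatives of those derivatives therefore agree at two points. Hence

$$(1-\rho)(\pi_1^0-f)=(1-\rho^0)(\pi_1-f)$$

holds at two points, and so identically. Since $\rho^0\ne1$, it follows that $\rho=\rho^0$, $\pi_1=\pi_1^0$ and then $\pi_2=\pi_2^0$. The relations $\ell_ke^{u_1}=-\log(1-f_k/\pi_1)$ and $\ell_3=1$ give convergence of the other coordinates.

Next we show that the derivative of $\Psi$ at $\theta^0$ is injective. Let a dot denote differentiation along a vector in its kernel. Then $\dot f_k=0$. So $\dot g$, taken with $f$ fixed, vanishes at the same four points. Consequently $\dot g'/g'$ has three zeros, and its derivative

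$$-\frac{\dot\rho(\pi_1-f)+(1-\rho)\dot\pi_1}{(\pi_1-f)^2}$$

has two. This forces $\dot\rho=\dot\pi_1=0$, then $\dot\pi_2=0$, and then $\dot\theta=0$.

If (10) failed, there would be a sequence of pairs along which the left side divided by $\min(\|\theta-\theta^0\|_2,1)$ tends to zero. By compactness and the first step, both members would converge along a subsequence to one point of $\mathcal K$. By the second step, $\Psi$ is bi-Lipschitz near that point. This contradiction proves (10).

Now use the predictors of independent copies $X,X'$. For fixed $x\in\mathcal E$, the variable $\beta_0^{\mathrm T}X'-\beta_0^{\mathrm T}x$ is a linear form in $X'$ with $L^2$ norm at least $K^{-1/2}$. By (3), $\theta^0\in\mathcal K$ with conditional probability at least $c_0$. Squaring and integrating (10) shows that the sum in the lemma is at least a constant times

$$E\big[\mathbb I_{\mathcal E}(X)\min\{(\gamma^{\mathrm T}X-\gamma_0^{\mathrm T}X)^2+(\beta^{\mathrm T}X-\beta_0^{\mathrm T}X)^2,1\}\big].$$

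A second use of (3) finishes the proof. ∎

**Proof of Lemma 2.** By $(C_1)$ and a union bound, with high probability

$$\|(\mathbb P-P)[\{R-Wm(a_0^{\mathrm T}X)\}X]\|_\infty\le\lambda/2 .$$

Put $k_u=W\mathbb I_{\mathcal E}(X)\min\{(u^{\mathrm T}X)^2,1\}$. Symmetrization and contraction give

$$E\sup_{\|u\|_1\le4\omega/\lambda}|(\mathbb P-P)k_u|\lesssim(\omega/\lambda)\{\log(np)/n\}^{1/2}\to0 .$$

So this supremum is at most $c_1/2$ with high probability. Work on both events.

Set $\varrho=9\omega/c_1^2$, which is at most one for large $n$. Suppose that $Q(a)\le Q(a_0)+1/n$ and $\|a-a_0\|_\Sigma>\varrho$. Let $u=(a-a_0)/\|a-a_0\|_\Sigma$. By convexity, $Q(a_0+\varrho u)\le Q(a_0)+1/n$. The Taylor remainder of the loss satisfies

$$D_n=\mathbb P\Big[W\int_0^{\varrho u^{\mathrm T}X}\{m(a_0^{\mathrm T}X+z)-m(a_0^{\mathrm T}X)\}\,dz\Big]\ge\tfrac12c_1\varrho^2\,\mathbb Pk_u\ge0 .$$

Let $S_0$ be the support of $a_0$. Then $\|u_{S_0}\|_1\le\{K(s+1)\}^{1/2}$. Condition (ii) and the Cauchy–Schwarz inequality give

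$$D_n+\tfrac12\lambda\varrho\|u\|_1\le\varrho(\xi+2\lambda\|u_{S_0}\|_1)+1/n\le2\omega\varrho .$$

Thus $\|u\|_1\le4\omega/\lambda$, and so $\mathbb Pk_u\ge c_1/2$ by (i). It follows that $c_1^2\varrho^2/4\le2\omega\varrho$, contrary to the choice of $\varrho$. ∎

**Proof of Lemma 3.** Let $P_1,\dots,P_m$ be a basis of $\mathcal H$, and put

$$V_t=(P_1,\dots,P_m,h_tP_1,\dots,h_tP_m)^{\mathrm T},\qquad J_t(\theta)=\int e^{\theta^{\mathrm T}V_t}w .$$

By (8), $\theta^{\mathrm T}V_t$ is positive somewhere on $\Omega$ for every $\theta\ne0$. Hence $J_t$ has a positive definite Hessian and tends to infinity along every ray. It has a unique minimizer $\theta(t)$, which is smooth in $t\in[0,1]$ by the implicit function theorem.

Put $a_t=\exp\{\theta(t)^{\mathrm T}V_t\}/J_t\{\theta(t)\}$. Then $a_tw$ is a probability density, and

$$\int Pa_tw=\int Ph_ta_tw=0\qquad(P\in\mathcal H). \tag{11}$$

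Give $Z$ the density $a_0w$. On $[0,1)$ use the censoring hazard

$$\kappa_t(z)=B_0-h_t(z)-\partial_t\log a_t(z),$$

where the constant $B_0$ is large enough that $\kappa_t\ge1$. Censor all remaining patients at time 1. Since $\kappa_t$ is bounded, $\Pr(C=1|Z=z)$ is bounded away from zero.

The subdensity of $Z$ among patients at risk at time $t$ is

$$a_0w\exp\Big\{-\int_0^t(h_{t'}+\kappa_{t'})\,dt'\Big\}=e^{-B_0t}a_tw .$$

So $q_o$ is proportional to $h_ta_tw$ for a failure at $t$, and to $a_1w$ for censoring at time 1. For censoring at $t<1$ it is proportional to

$$\kappa_ta_tw=(B_0a_t-h_ta_t-\partial_ta_t)w .$$

By (11) and its derivative in $t$, each of these integrates every $P\in\mathcal H$ to zero. The bounds on $g_o$ follow from smoothness and positivity on the compact set $[0,1]\times\bar\Omega$. ∎

**Proof of Lemma 4.** In case I, $h_t(0)=A\pi(A-tA)\ge A/2$, whereas $h_t(1)\le A/e$ and $h_t(-1)\le Ae^{1-A}\le A/e$. Suppose that $z\{a+a'h_t(z)\}\ge0$ on $(-1,1)$. The behaviour near zero forces $a=-a'h_t(0)$. The function $z\{h_t(z)-h_t(0)\}$ has opposite signs near the two endpoints, so $a'=a=0$.

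In case II, $h_t(z)/A\to e^{z_1}\mathbb I(z_2>0)$ as $B\to\infty$, for $z_2\ne0$ and uniformly in $t$. Suppose that (8) fails for arbitrarily large $B$. Normalizing and passing to a limit gives a nonzero pair $(P,Q)\in\mathcal H^2$ such that, on $\Omega$,

$$P\ge0\ \text{ for }z_2\le0,\qquad P+e^{z_1}Q\ge0\ \text{ for }z_2\ge0 .$$

On the vertical segment of the support of $\mu_0$, the second inequality reads $P+Q\ge0$. On the horizontal segment $e^{z_1}\ge1$, so a convex combination of the two inequalities also gives $P+Q\ge0$. Since $P+Q$ has $\mu_0$-mean zero, it vanishes on both segments. Hence $P+Q=az_1z_2$ for a constant $a$.

On the horizontal segment we now have $Q=-P\le0$ and $(e^{z_1}-1)Q\ge0$. So $Q$ vanishes there, and $Q=z_2l(z)$ with $l$ affine. For $z_2>0$ the second inequality becomes

$$az_1+(e^{z_1}-1)l(z)\ge0 .$$

The left side vanishes at $z_1=0$, so its derivative in $z_1$ vanishes there too. Thus $l=-a+a'z_1$ for a constant $a'$. The $\mu_0$-mean of $Q$ is then $-a/4$, so $a=0$. Finally, $P=-a'z_1z_2\ge0$ on the lower half disc forces $a'=0$. Thus $P=Q=0$, a contradiction. ∎

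**Proof of Lemma 5.** Fix an integer $J$ with $2J\delta\ge5$. Write $q=q_o$, and put

$$\bar q_\eta=\sum_{j=0}^{J-1}\frac{(-\eta)^j}{j!}q^{(2j)} .$$

By the heat equation,

$$\frac{\partial}{\partial\eta}\big(\bar q_\eta*\phi_{\sqrt{2\eta}}\big)=\frac{(-\eta)^{J-1}}{(J-1)!}\,q^{(2J)}*\phi_{\sqrt{2\eta}} .$$

Integrating up to $\eta=\sigma^2/2$ shows that $\bar q=\bar q_{\sigma^2/2}$ satisfies $\|\bar q*\phi_\sigma-q\|_{L^1}\le M\sigma^{2J}\le Ms^{-5}$. Integration by parts gives $\int\bar q=1$ and $\int z\bar q=\int zq=0$.

By Lemma 3, $|q^{(j)}(z)|\le M(1-z^2)^{-2j}q(z)$ for $|z|<1$ and $j\le2J$. Let $I_s=\{z:1-z^2\ge(\log s)^{-2}\}$. For large $s$, we have $q/2\le\bar q\le2q$ on $I_s$. Outside $I_s$,

$$|\bar q|\le M\sup_{0<x\le(\log s)^{-2}}x^{-4J}e^{-1/x}=o(s^{-5}).$$

Restricting $\bar q$ to $I_s$ and renormalizing gives $\tilde q_o$. All the constants are uniform in $o$. ∎

## References

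AUER, P., HERBSTER, M. AND WARMUTH, M. K. (1996). Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems* **8**.

BEYHUM, J. AND PORTIER, F. (2022). High-dimensional nonconvex lasso-type M-estimators. arXiv:2204.05792.

BITOUZÉ, D., LAURENT, B. AND MASSART, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Annales de l'Institut Henri Poincaré B* **35**, 735–763.

BRENNAN, M. AND BRESLER, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

BURKE, K. AND PATILEA, V. (2021). A likelihood-based approach for cure regression models. *TEST* **30**, 693–712.

CHEN, S., WU, B., LU, M., YANG, Z. AND WANG, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

DAMIAN, A., PILLAUD-VIVIEN, L., LEE, J. D. AND BRUNA, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

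DIAKONIKOLAS, I., KANE, D. M. AND STEWART, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS*, 73–84.

FELDMAN, V., GRIGORESCU, E., REYZIN, L., VEMPALA, S. AND XIAO, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM* **64**(2).

FU, H. *and others*. (2022). Controlled variable selection in Weibull mixture cure models for high-dimensional data. *Statistics in Medicine* **41**, 4340–4366.

HANIN, L. AND HUANG, L.-S. (2014). Identifiability of cure models revisited. *Journal of Multivariate Analysis* **130**, 261–274.

KEARNS, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* **45**, 983–1006.

KUK, A. Y. C. AND CHEN, C.-H. (1992). A mixture model combining logistic regression with proportional hazards regression. *Biometrika* **79**, 531–541.

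LI, C.-S., TAYLOR, J. M. G. AND SY, J. P. (2001). Identifiability of cure models. *Statistics and Probability Letters* **54**, 389–395.

LIU, X., PENG, Y., TU, D. AND LIANG, H. (2012). Variable selection in semiparametric cure models based on penalized likelihood, with application to breast cancer clinical trials. *Statistics in Medicine* **31**, 2882–2891.

MA, Z. AND WU, Y. (2015). Computational barriers in minimax submatrix detection. *Annals of Statistics* **43**, 1089–1116.

MASUD, A., TU, W. AND YU, Z. (2018). Variable selection for mixture and promotion time cure rate models. *Statistical Methods in Medical Research* **27**, 2185–2199.

MAURER, A. (2016). A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*, 3–17.

MUSTA, E., PATILEA, V. AND VAN KEILEGOM, I. (2022). A presmoothing approach for estimation in the semiparametric Cox mixture cure model. *Bernoulli* **28**, 2689–2715.

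NEGAHBAN, S., RAVIKUMAR, P., WAINWRIGHT, M. J. AND YU, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science* **27**, 538–557.

PENG, Y. AND DEAR, K. B. G. (2000). A nonparametric mixture model for cure rate estimation. *Biometrics* **56**, 237–243.

RASKUTTI, G., WAINWRIGHT, M. J. AND YU, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* **57**, 6976–6994.

ROBINS, J. M. AND ROTNITZKY, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*. Birkhäuser, 297–331.

STÄDLER, N., BÜHLMANN, P. AND VAN DE GEER, S. (2010). $\ell_1$-penalization for mixture regression models. *TEST* **19**, 209–256.

SY, J. P. AND TAYLOR, J. M. G. (2000). Estimation in a Cox proportional hazards cure model. *Biometrics* **56**, 227–236.

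TAWIAH, R., NG, S. K. AND MCLACHLAN, G. J. (2025). Variable selection in frailty mixture cure models via penalized likelihood estimation. arXiv:2512.19944.

VERCHAND, K. A., PENSIA, A., HAQUE, S. AND KUDITIPUDI, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

ZHU, Z. AND SHAO, Y. (n.d.). On consistent variable selection in semiparametric mixture cure models.
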